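\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wg}{\mathsf{a}}
\newcommand{\CoP}{\mathrm{CoP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Strictest Owner Sets the Cost of Privacy in Asynchronous Linear Regression, Even Without Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We consider $N\geq2$ data owners who train a linear model of dimension $d$ through an untrusted learner. Each holds $m$ records, and their pure differential privacy budgets are $\epsilon_1\leq\dots\leq\epsilon_N$. Farokhi, Wu, Smith, and Kaafar forecast a cost of privacy proportional to $n^{-2}\sum_i\epsilon_i^{-2}$, where $n=Nm$. We ask whether this law can be beaten on favourable data, where the labels are exact and any half of an owner's records determines its set of solutions. A trusted curator pays only $\exp(-\Omega(m\epsilon_1/d))$ on such data. We prove that, without a curator, every protocol pays $\widetilde\Omega(Nd^2/(n\epsilon_1)^2)$ whenever $d\ln d\leq m\epsilon_1\leq m\epsilon_2\leq cd^2/\ln^3d$. An asynchronous algorithm matches this up to logarithmic factors. Beyond $m\epsilon_2\approx d^2$, the cost decays exponentially. The smallest budget therefore sets the price, and the second smallest decides whether it is paid. The lower bound allows arbitrary messages and any number of rounds, and it charges each owner separately.
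\end{abstract}
\begin{IEEEkeywords}
Differential privacy; Linear regression; Lower bounds; Asynchronous; Communication complexity.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{B}{anks} and hospitals gain most from training a model together when their records cover different parts of the feature space. They are often unable to pool those records, and they seldom agree on how much privacy to demand. Before joining such a project, an owner needs to know how much accuracy privacy will cost, and whether a generous partner can make up for a strict one.

Farokhi, Wu, Smith, and Kaafar~\cite{source} study this question under pure differential privacy (DP), for a learner that talks to one owner at a time. They call the excess fitness of the private model the cost of privacy. For $n$ records in total and a long horizon, their stated upper bound is
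\begin{equation}\label{eq:source}
\frac{\bar c_1'}{n}\Big(\sum_i\epsilon_i^{-2}\Big)^{1/2}+\frac{\bar c_2'}{n^2}\sum_i\epsilon_i^{-2}.
\end{equation}
The second term alone fits their linear regression experiment on lending data, and they compare it with the centralized lower bound of~\cite{bst}. That lower bound uses datasets whose minimizer moves when a few records change. It says nothing about data that a linear model fits exactly and redundantly. On such data a single owner, or a trusted curator, pays an exponentially small cost. One might therefore expect a better protocol to improve greatly on~\eqref{eq:source} there.

In this paper, we show that no protocol does so until all owners but one can afford to publish their whole solution sets. With $m$ records per owner in dimension $d$, this happens at $m\epsilon_i\approx d^2$. Below that point, and above $m\epsilon_1\approx d$, the optimal cost is $Nd^2/(n\epsilon_1)^2$ up to logarithms, where $\epsilon_1$ is the smallest budget.

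The main difficulty is to obtain $\epsilon_1$ in this formula. Take two owners with $m\epsilon_1=d^{1.1}$ and $m\epsilon_2=d^{1.9}$. A curator pays $\exp(-\Omega(d^{0.1}))$. An argument that counts only the total information exchanged can give no more than about $d^{-1.8}$, because that cost is attainable when both owners have the larger budget. We show that the true cost is $d^{-0.2}$, up to logarithms.

Our hard instance gives two owners alternate factors of a product $W$ of random unitary matrices. An accurate protocol finds many vectors that $W$ nearly fixes. These vectors force a determinant built from $W$ to have large coefficients of high degree. We prove that, in conditional expectation given the transcript, those coefficients are negligible beyond a degree set by the strict owner's budget alone.

\section{Related Work}
\textit{Private Convex Learning}: Worst-case centralized rates are given in~\cite{bst}. Learning without a trusted server is studied in~\cite{wu,source} under pure DP and in~\cite{lr,gao} under approximate DP. Asi et al.~\cite{asi} show that interpolation alone does not help a private curator, while interpolation with a growth condition does. The lower bounds in this line of work \textit{rely on a few records being able to move the solution}, which our assumptions exclude.

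\textit{Two-Party Privacy}: McGregor et al.~\cite{mcgregor} connect two-party DP with communication complexity and separate it from centralized DP. We use their observations that independent inputs remain independent given the transcript and that pure DP limits the information revealed. Recent work gives a dimension-dependent separation for assessing the benefit of combining data~\cite{haghifam}, and bounds for one- and two-message regression with features split between servers~\cite{auddy}. These studies \textit{do not determine the cost of exact regression with unequal budgets}.

\textit{Complexity of Linear Systems}: Tsitsiklis and Luo~\cite{tl} prove that two-party convex optimization to accuracy $\alpha$ needs $\Omega(d\log(1/\alpha))$ bits. The $\Omega(d^2)$ bounds for regression in~\cite{vww,ghadiri} concern relative error, which on consistent systems means exact solution. Dagan, Kur, and Shamir~\cite{dks} prove an $\Omega(d^2)$ bound for approximate noiseless regression, but for one-way communication. Bounds that grow with the condition number are known for matrix--vector queries~\cite{bhsw,dem,shamir}. We know of no published bound for this problem that \textit{allows arbitrary interaction and limits one party while the other may send nearly $d^2$ bits}.

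\textit{Techniques}: Interleaved products of unitary matrices are used for communication lower bounds in~\cite{agl}, and comparison of Haar with Gaussian matrices gives level inequalities in~\cite{eklm}. Splitting a measure into simple pieces is a theme of~\cite{eldan}. Our splitting comes from the optimality condition for mixture likelihoods and rate--distortion functions~\cite{lindsay,blahut}. Our upper bounds combine Point-SAGA~\cite{defazio} with the exponential mechanism~\cite{mt} in its inverse-sensitivity form~\cite{ad}.

\section{Private Asynchronous Regression with Exact Labels}
Owner $i\in\{1,\dots,N\}$ holds a list $\D_i$ of $m\geq2d$ records $(x,y)\in\R^d\times\R$ with $\|x\|,|y|\leq\sqrt d$. Put $n=Nm$. The fitness is
\[
f(\theta)=\frac1n\sum_{i=1}^N\sum_{(x,y)\in\D_i}(y-\theta^\top x)^2,
\]
and $\theta^*$ denotes a minimizer. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The letters $C,c$ denote positive absolute constants that may change between occurrences.

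In a protocol, the learner exchanges messages with one owner at a time and eventually outputs $\hat\theta$. An owner's message depends on its data, its own independent coins, and the transcript so far. The transcript includes all messages and the learner's coins. Our algorithms use the Poisson clocks of~\cite{source}, so each contact is with an independent uniformly random owner. Our lower bound also allows the learner to choose whom to contact.

\begin{definition}[Differential Privacy]
A protocol is private with budgets $\epsilon_1\leq\dots\leq\epsilon_N$ if, for all datasets and every $i$, replacing one record of $\D_i$ changes the probability of any set of transcripts by a factor of at most $e^{\epsilon_i}$.
\end{definition}

Privacy must hold for all datasets. Accuracy is required only under the following assumptions.

\begin{assumption}\label{as:fit}
There is $\theta^\circ$ with $\|\theta^\circ\|\leq1$ such that $y=x^\top\theta^\circ$ for every record.
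\end{assumption}
\begin{assumption}\label{as:cov}
For every $i$, $\frac1m\sum_{(x,y)\in\D_i}xx^\top\preceq I$.
\end{assumption}
\begin{assumption}\label{as:red}
For every $i$, any $\lceil m/2\rceil$ of the inputs in $\D_i$ span the same subspace as all of them.
\end{assumption}

Assumption~\ref{as:red} holds almost surely if each owner samples its inputs independently from a density on some subspace. We write $\CoP$ for the infimum, over private protocols, of the largest value of $\E f(\hat\theta)-f(\theta^*)$ under Assumptions~\ref{as:fit}--\ref{as:red}.

Let $E_i$ be the affine space of models that fit $\D_i$ exactly, and let $\Pi_i$ be the projection onto it. Then $f(\theta^*)=0$ and
\begin{equation}\label{eq:dist}
f(\theta)\leq\frac1N\sum_i\dist(\theta,E_i)^2 .
\end{equation}

Owners respond as follows. Let $\phi$ map solution sets to a finite set $\mathcal A$. The score of $a\in\mathcal A$ is the least number of records, capped at $m$, that must be replaced to reach a dataset that satisfies Assumptions~\ref{as:fit}--\ref{as:red} on its own and whose solution set $E$ has $\phi(E)=a$. To \emph{release $\phi(E_i)$ with budget $\epsilon$}, the owner outputs $a$ with probability proportional to $\exp(-\epsilon\cdot\mathrm{score}(a)/2)$.

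Algorithm~\ref{alg} uses this response to answer projection queries. As in~\cite{source}, the learner stores one vector for each owner.

\begin{algorithm}[t]
\caption{Asynchronous regression with private projections.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K\geq1$
\STATE Set $\mu=1/(NK^2)$, $T=\lceil24NK\ln(2NK)\rceil$, $T_0=\lceil2T/N\rceil$, and $\zeta=c(NK)^{-3}$
\STATE Fix a $\zeta$-net $\mathcal A$ of the unit ball with $|\mathcal A|\leq(3/\zeta)^d$, and set $\theta=g_1=\dots=g_N=0$
\FOR{$t=1,\dots,T$}
\STATE A uniformly random owner $i$ makes contact; if it has already responded $T_0$ times, stop and output $0$
\STATE Learner: Compute $z=\theta+K(g_i-\frac1N\sum_jg_j)$ and send $z'=z/(1+K\mu)$
\STATE Owner $i$: Release, with budget $\epsilon_1/T_0$, the point of $\mathcal A$ nearest to $(\Pi_iz'-z')/(1+\|z'\|)$; call the response $a$
\STATE Learner: Set $\theta=z'+(1+\|z'\|)a/(1+\mu+1/K)$, and then $g_i=(z-\theta)/K$
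\ENDFOR
\STATE Output the projection of $\theta$ onto the unit ball
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:priv}
A release with budget $\epsilon$ is $\epsilon$-DP. Under Assumptions~\ref{as:fit}--\ref{as:red}, it equals $\phi(E_i)$ except with probability $|\mathcal A|e^{-m\epsilon/4}$. Algorithm~\ref{alg} is private with budgets $\epsilon_1,\dots,\epsilon_N$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:priv}.\end{proof}

\section{Limits on the Performance of Private Models}
Our main result applies to every private protocol.

\begin{theorem}\label{th:lower}
There are absolute constants $c,d_0>0$ such that, if $N\geq2$, $d\geq d_0$, and
\begin{equation}\label{eq:range}
d\ln d\leq m\epsilon_1\leq m\epsilon_2\leq\frac{cd^2}{\ln^3d},
\end{equation}
then
\[
\CoP\geq\frac{cd^2}{\ln^2d}\cdot\frac{N}{n^2\epsilon_1^2}\geq\frac{cd^2}{\ln^2d}\cdot\frac1{n^2}\sum_{i=1}^N\frac1{\epsilon_i^2}.
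\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

The next two theorems show that the rate and the upper limit in~\eqref{eq:range} are both optimal up to logarithms.

\begin{theorem}\label{th:upper}
Let $\omega=\ln(2+n\epsilon_1)$ and suppose that $m\epsilon_1\geq Cd\omega^2$. Under Assumptions~\ref{as:fit}--\ref{as:red}, Algorithm~\ref{alg} with $K=cm\epsilon_1/(d\omega^2)$ satisfies
\[
\E f(\hat\theta)-f(\theta^*)\leq Cd^2\omega^4\cdot\frac{N}{n^2\epsilon_1^2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:upper}.\end{proof}

\begin{theorem}\label{th:exp}
For all budgets, $\CoP\leq C\exp(-c\min\{m\epsilon_1/d,\ m\epsilon_2/d^2\})$, where $\epsilon_2=\infty$ if $N=1$. A trusted curator who publishes only an $\epsilon_1$-DP model attains $C\exp(-cm\epsilon_1/d)$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:exp}.\end{proof}

Within~\eqref{eq:range}, therefore, raising the other budgets gains only logarithmic factors. The coefficient $\bar c_2'$ in a purely inverse-square forecast must be at least of order $d^2/\ln^2d$, even on data with exact labels. Theorem~\ref{th:lower} has three further consequences.

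\textit{Regularization}: The fitness in~\cite{source} includes a strongly convex term. A protocol with cost $\alpha$ for $f+\frac\sigma2\|\theta\|^2$ has $\E f(\hat\theta)\leq\alpha+\sigma/2$. The lower bound thus holds for ridge regression after subtracting $\sigma/2$.

\textit{Relative Fitness}: The experiments in~\cite{source} report $\psi=f(\hat\theta)/f(\theta^*)-1$. In our hard instances, each owner's inputs and labels sum to zero. Adding a constant $s\in(0,1]$ to every label therefore adds exactly $s^2$ to $f$. On the shifted instances, the worst-case value of $\E\psi$ is at least the bound of Theorem~\ref{th:lower} divided by $s^2$.

\textit{Communication}: Privacy enters the proof only through~\eqref{eq:leak}. That inequality also holds, with $B_i$ in place of $m\epsilon_i$, for a non-private protocol in which owner $i\in\{1,2\}$ sends at most $B_i$ bits. For two owners with $d\ln d\leq B_1\leq B_2\leq cd^2/\ln^3d$, the worst-case error is hence $\Omega(d^2/(B_1\ln d)^2)$.

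\section{Conclusions and Future Research}
We determined, up to logarithms, the cost of pure privacy for exact and redundant linear regression in the range~\eqref{eq:range}. The inverse-square law of~\cite{source} persists there, although a curator's cost is exponentially small. It is governed by the strictest owner and ends when the second strictest has $m\epsilon_2\approx d^2$. Future work can close the logarithmic gaps, treat datasets of unequal sizes, and make the owners' responses computationally efficient. Our lower bound is specific to pure DP, since approximate DP lets an owner publish a redundantly determined subspace exactly~\cite{ss}. Whether a similar gap arises under approximate DP with noisy labels remains open.

\appendices
\section{Proof of Theorem~\ref{th:priv}}\label{ap:priv}
Replacing one record changes each score by at most one, so the release is $\epsilon$-DP~\cite{mt}. If two datasets satisfy the assumptions and share at least $m/2$ records, the shared records determine both solution sets, which are therefore equal. Hence $\phi(E_i)$ has score zero and every other answer has score above $m/2$. This gives the error probability. In Algorithm~\ref{alg}, $\D_i$ affects the transcript only through at most $T_0$ releases, and adaptive composition gives the budget $\epsilon_1\leq\epsilon_i$.

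\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
We first bound the expected exterior powers of an interleaved product (Lemma~\ref{le:chain}). We then show that an accurate protocol would violate this bound.

\subsection{Notation}
Let $\Lambda=\bigoplus_{r=0}^k\Lambda^r$ be the exterior algebra of $\C^k$, with the wedges $e_{b_1}\wedge\dots\wedge e_{b_r}$, $b_1<\dots<b_r$, as an orthonormal basis. A matrix $X$ acts on $\Lambda^r$ by $\Lambda^rX$, and $\Lambda X=\bigoplus_r\Lambda^rX$. Let $\wg(w)v=w\wedge v$. We use the standard facts
\[
\|\wg(w)\|=\|w\|,\qquad(\Lambda X)\wg(w)=\wg(Xw)\Lambda X,\qquad\sum_b\wg(e_b)\wg(e_b)^*=rI\ \text{ on }\Lambda^r,\qquad\tr\Lambda X=\det(I+X).
\]
Inner products and Frobenius norms of tuples of matrices are those of their direct sums.

Let $G$ be a $k\times k$ matrix of independent standard complex Gaussians, with polar decomposition $G=U|G|$. Then $U$ is Haar distributed and independent of $|G|$, and the law of $|G|$ is invariant under unitary conjugation. By Schur's lemma,
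\begin{equation}\label{eq:polar}
\E[\Lambda^rG\mid U]=\gamma_r\Lambda^rU,\qquad\gamma_r=\binom kr^{-1}\E\tr\Lambda^r|G|\geq(\sqrt k/3)^r .
\end{equation}
For the last step, the inequalities of Maclaurin and Jensen give $\gamma_r\geq\exp(\frac rk\E\ln|\det G|)$. Moreover, $|\det G|^2$ is a product of Gamma variables of shapes $1,\dots,k$, so $\E\ln|\det G|^2\geq\sum_{j\leq k}\ln(j/2)\geq k\ln(k/2e)$. The case $r=1$ and Jensen's inequality show that a tuple $V$ of independent Haar matrices satisfies, for every tuple $H$,
\begin{equation}\label{eq:haar}
\E\exp(\re\langle H,V\rangle)\leq\exp\big(9\|H\|_F^2/(4k)\big).
\end{equation}

\subsection{Exterior Powers of an Interleaved Product}
Let $\mathcal K$ be the set of $L$-tuples of $k\times k$ matrices of operator norm at most one. Densities of tuples of unitary matrices are taken with respect to Haar measure on $U(k)^L$.

\begin{lemma}\label{le:split}
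Let $V$ have a law $\nu$ with density at most $M_2$. Then $\nu=\int\nu_Z\,d\pi(Z)$ for a probability measure $\pi$ on $\mathcal K$ and probability measures $\nu_Z$ such that
\begin{equation}\label{eq:subg}
\E_{\nu_Z}\exp(\re\langle H,V-Z\rangle)\leq\exp\big(9\|H\|_F^2/(2k)\big)\quad\text{for all }H.
\end{equation}
Furthermore, $\pi\{\|Z\|_F^2>\delta k\}\leq\sqrt{M_2}\,e^{-\delta k^2/72}$ for every $\delta>0$.
\end{lemma}
\begin{proof}
Put $\beta=k/18$, $\varphi(V,Z)=\exp(\beta\|V\|_F^2-\beta\|V-Z\|_F^2)$, and $F_\pi(V)=\int\varphi(V,Z)\,d\pi(Z)$. By weak compactness, some probability measure $\pi$ on $\mathcal K$ maximizes $\E_\nu\ln F_\pi$. Write $F=F_\pi$. Differentiating towards the point mass at $Z$ gives
\begin{equation}\label{eq:kkt}
\E_\nu[\varphi(V,Z)/F(V)]\leq1
\end{equation}
for $Z\in\mathcal K$. This extends to all $Z$, because projecting $Z$ onto the convex set $\mathcal K$ does not increase its distance from any $V\in\mathcal K$.

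The left side of~\eqref{eq:kkt} has $\pi$-average one. Hence $d\nu_Z=(\varphi(\cdot,Z)/F)\,d\nu$ is a probability measure for $\pi$-almost every $Z$, and these measures average to $\nu$. Applying~\eqref{eq:kkt} at $Z+H/(2\beta)$ gives~\eqref{eq:subg}.

Let $F'\leq F$ be the part of the integral $F$ over $\|Z\|_F^2>\delta k$. By~\eqref{eq:haar}, the Haar average of $\varphi(\cdot,Z)$ is at most $e^{-k\|Z\|_F^2/36}$. By~\eqref{eq:kkt} at $Z=0$, $\E_\nu[1/F]\leq1$. The Cauchy--Schwarz inequality now gives
\[
\pi\{\|Z\|_F^2>\delta k\}=\E_\nu[F'/F]\leq\E_\nu\sqrt{F'/F}\leq\sqrt{\E_\nu F'}\leq\sqrt{M_2}\,e^{-\delta k^2/72}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:centered}
Let $Z\in\mathcal K$, let $\nu_Z$ satisfy~\eqref{eq:subg}, and put $X=V-Z$. For all degrees $l_1,\dots,l_L$ with sum $s$,
\[
\big\|\E_{\nu_Z}[\Lambda^{l_1}X_1\otimes\dots\otimes\Lambda^{l_L}X_L]\big\|_F\leq22^s .
\]
\end{lemma}
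\begin{proof}
Let $a_s(\kappa)$ be the supremum of this norm over all degrees with sum $s$ and over all laws $\nu'$ with $d\nu'/d\nu_Z\leq e^{\kappa k}$ in place of $\nu_Z$. Then $a_0(\kappa)=1$. Fix $s\geq1$, such degrees, and such a law $\nu'$, and let $S$ be the expected tensor. Write $\wg_i$ for $\wg$ acting on the $i$th factor. With sums over the $i$ for which $l_i\geq1$,
\begin{equation}\label{eq:number}
s\|S\|_F^2=\sum_{i,b}\|S\,\wg_i(e_b)\|_F^2 .
\end{equation}

Fix $(i,b)$. Let $y=X_ie_b+w$, where $w$ is independent noise with density proportional to $e^{-k\|w\|}$ on $\C^k$. Then $\E w=0$ and $\E ww^*\preceq(6/k)I$. We have $S\,\wg_i(e_b)=\E[\wg_i(y)S'(y)]$, where $S'(y)$ is the conditional expectation given $y$ of the tensor with $l_i$ lowered by one. Since $\|X_ie_b\|\leq2$, conditioning on $y$ multiplies the density by at most $e^{4k}$. Thus $\|S'(y)\|_F\leq a_{s-1}(\kappa+4)$.

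Choose $\Gamma$ of unit Frobenius norm with $\langle\Gamma,S\,\wg_i(e_b)\rangle=\|S\,\wg_i(e_b)\|_F$. The Hermitian form $Q_{ib}(y)=\|\wg_i(y)^*\Gamma\|_F^2$ has eigenvalues in $[0,1]$ and trace $l_i$. By Cauchy--Schwarz,
\begin{equation}\label{eq:column}
\|S\,\wg_i(e_b)\|_F^2\leq a_{s-1}(\kappa+4)^2\big(\E_{\nu'}Q_{ib}(X_ie_b)+6l_i/k\big).
\end{equation}

As a real quadratic form, $Q(X)=\sum_{i,b}Q_{ib}(X_ie_b)$ has eigenvalues in $[0,1]$ and trace $2ks$. Apply~\eqref{eq:subg} with $H=\sqrt{k/18}\,Q^{1/2}g$ and average over a standard real Gaussian $g$. This gives
\[
\E_{\nu_Z}e^{kQ(X)/36}\leq\det(I-Q/2)^{-1/2}\leq e^{ks}.
\]
By Jensen's inequality, $\E_{\nu'}Q(X)\leq36(\kappa+s)$. Combining this with~\eqref{eq:number} and~\eqref{eq:column} yields
\[
s\,a_s(\kappa)^2\leq42(\kappa+s)\,a_{s-1}(\kappa+4)^2 .
\]
Iterating from $\kappa=0$ gives $a_s(0)^2\leq(168s)^s/s!\leq22^{2s}$.
\end{proof}

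In the next lemma, the density bound $M_2$ is absent from the first term. This is what lets us charge the owners separately.

\begin{lemma}\label{le:chain}
There is an absolute constant $\delta\in(0,1)$ with the following property. Let $U,V\in U(k)^L$ be independent, with densities at most $M_1$ and $M_2$, and let $W=V_LU_L\cdots V_1U_1$. If $\delta k\geq2$ and $1\leq r\leq\delta k$, then
\[
\|\E\Lambda^rW\|\leq M_1^{1/(\delta k)}e^{-Lr}+\sqrt{M_2}\,e^{-\delta k^2/72}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:split}. Since $\|\Lambda^rW\|=1$, the pieces with $\|Z\|_F^2>\delta k$ contribute at most the second term. Fix any other piece $\nu_Z$ and a unit vector $v\in\Lambda^r$. Put $q=\delta k$ and
\[
F(G_1,\dots,G_L)=\E_{\nu_Z}\Lambda^r(V_LG_L\cdots V_1G_1)v .
\]
Write $\|\cdot\|_q$ for the $L^q$ norm of the length of a random vector. It suffices to prove $\|F(U)\|_q\leq e^{-Lr}$ for Haar $U$, because H\"older's inequality then gives the first term. By~\eqref{eq:polar} and Jensen's inequality, for independent Gaussian matrices $G_i$,
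\begin{equation}\label{eq:toG}
\|F(U)\|_q\leq(3/\sqrt k)^{Lr}\|F(G)\|_q .
\end{equation}

\textit{Step 1: Writing one layer as $r$ linear maps.} Let $\mathcal H$ be the space of operators on $\Lambda$ that vanish on degrees above $r$, with the Frobenius norm. For a layer $i$, a step $t\leq r$, and $w\in\C^k$, define a linear map on $\mathcal H$ by
\[
\Phi_{it}(w)A=A\,\wg(w)+(-1)^{t-1}\wg(Z_iw)A .
\]
Since $r\leq\delta k$, $\|Z_i\|\leq1$, and $\|Z_i\|_F^2\leq\delta k$,
\begin{equation}\label{eq:phi}
\|\Phi_{it}(w)\|\leq2\|w\|,\qquad\sum_a\|\Phi_{it}(e_a)A\|_F^2\leq2(r+\|Z_i\|_F^2)\|A\|_F^2\leq4\delta k\|A\|_F^2 .
\end{equation}
Let $X_i=V_i-Z_i$, and let $A_i\in\mathcal H$ agree with $\Lambda X_i$ on degrees at most $r$. Let $\mathrm{ev}(A)$ be the degree-$r$ part of $A1$, so that $\mathrm{ev}:\mathcal H\to\Lambda^r$ is a contraction. Then
\[
\mathrm{ev}\big(\Phi_{ir}(w_r)\cdots\Phi_{i1}(w_1)A_i\big)=V_iw_1\wedge\dots\wedge V_iw_r .
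\]
Indeed, starting from $\Lambda X_i$, anticommutation shows that the first $t$ steps produce $\wg(V_iw_1)\cdots\wg(V_iw_t)\Lambda X_i$. The truncation has no effect, because at most $r$ wedges act before $A_i$.

On $\mathcal H\otimes\Lambda$, define $J_{it}(G)=\sum_b\Phi_{it}(Ge_b)\otimes\wg(e_b)^*$. Expanding $u\in\Lambda^r$ in wedges of basis vectors, and identifying $\Lambda^0$ with $\C$, we get
\begin{equation}\label{eq:layer}
\mathrm{ev}\big(J_{ir}(G)\cdots J_{i1}(G)(A_i\otimes u)\big)=r!\,\Lambda^r(V_iG)u .
\end{equation}

\textit{Step 2: Bounding one map.} Let $\Psi$ be a fixed vector in the tensor product of $\mathcal H\otimes\Lambda^{j}$, $j\leq r$, with any further Hilbert space. Then $\sum_b\|\wg(e_b)^*\Psi\|^2\leq r\|\Psi\|^2$. By~\eqref{eq:phi}, a Gaussian $G$ has $\E\|J_{it}(G)\Psi\|^2\leq4r\delta k\|\Psi\|^2$. By~\eqref{eq:phi} and Cauchy--Schwarz, every matrix $B$ has $\|J_{it}(B)\Psi\|\leq2\sqrt r\|B\|_F\|\Psi\|$. Gaussian concentration for Lipschitz functions therefore gives
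\begin{equation}\label{eq:step}
\|J_{it}(G)\Psi\|_q\leq\big(2\sqrt{r\delta k}+C\sqrt{qr}\big)\|\Psi\|\leq C\sqrt{r\delta k}\,\|\Psi\| .
\end{equation}

\textit{Step 3: Decoupling.} Let $\xi=\E_{\nu_Z}[A_1\otimes\dots\otimes A_L]$. By Lemma~\ref{le:centered}, $\|\xi\|\leq(r+1)^{L/2}22^{Lr}\leq44^{Lr}$. Take independent Gaussian matrices $G_{it}$ and start from $\xi\otimes v$. For $i=1,\dots,L$, apply $J_{i1}(G_{i1}),\dots,J_{ir}(G_{ir})$ to the $i$th copy of $\mathcal H$ and the factor $\Lambda^r$. Then apply $\mathrm{ev}$ to that copy, which produces the next factor $\Lambda^r$. Call the final vector $\tilde F$. Applying~\eqref{eq:step} conditionally $Lr$ times gives $\|\tilde F\|_q\leq(C\sqrt{r\delta k})^{Lr}$.

Put $G_i=r^{-1/2}\sum_tG_{it}$. The differences $G_{it}-G_i/\sqrt r$ are independent of $G=(G_i)$, and their joint law is invariant under multiplication by a common phase. Since $\tilde F$ is a holomorphic polynomial in the $G_{it}$, its conditional mean is its value at $G_{it}=G_i/\sqrt r$. By~\eqref{eq:layer}, $\E[\tilde F\mid G]=(r!\,r^{-r/2})^LF(G)$. With $r!\geq(r/e)^r$ and~\eqref{eq:toG}, we obtain $\|F(U)\|_q\leq(C\sqrt\delta)^{Lr}$. The constant $C$ does not depend on $\delta$, so we may choose $\delta$ with $C\sqrt\delta\leq1/e$.
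\end{proof}

\subsection{From a Private Protocol to a Linear Solver}
Set
\[
L=\lceil5\ln d\rceil,\qquad k=\lfloor d/(4L)\rfloor,\qquad h=C_0m\epsilon_1/d,\qquad\rho=1-1/h .
\]
With $\delta$ fixed by Lemma~\ref{le:chain}, we choose $C_0$ large, then $c$ in~\eqref{eq:range} small, and finally $d_0$ large. By~\eqref{eq:range}, $h\to\infty$ and $Lh/k\to0$ uniformly as $d\to\infty$. Suppose that a private protocol has worst-case cost at most
\begin{equation}\label{eq:alpha}
\alpha=\frac{10^{-8}}{8NL^2h^2}.
\end{equation}
We derive a contradiction. Since $\alpha\geq cNd^2/(n\epsilon_1\ln d)^2$, this proves the theorem.

Give $U\in U(k)^L$ to owner~1 and $V\in U(k)^L$ to owner~2. Let $W$ be as in Lemma~\ref{le:chain} and let $R=(I-\rho W)^{-1}$, so that $\|R\|\leq h$. Regard the first $4Lk$ coordinates of $\theta$ as vectors $u_1,v_1,\dots,u_L,v_L\in\C^k$. For a public vector $b$ with $\|b\|\leq2$, consider the equations
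\begin{align*}
\text{owner 1:}&\quad v_j-U_ju_j=0\quad(j\leq L),\\
\text{owner 2:}&\quad u_{j+1}-V_jv_j=0\quad(j<L),\qquad u_1-\rho V_Lv_L=b/\sqrt{2L}.
\end{align*}
They have a solution with $u_1=Rb/\sqrt{2L}$ and norm $\|Rb\|$. Write owner $i$'s equations in real form as $H_i\theta=\beta_i$. The matrix $H_i$ has $2Lk$ rows and norm at most $\sqrt2$.

For $j=1,\dots,m$, let $p_j=\big(\cos(2\pi aj/m),\sin(2\pi aj/m)\big)_{a=1}^{Lk}\in\R^{2Lk}$. Then $\frac1m\sum_jp_jp_j^\top=I/2$ and $\sum_jp_j=0$. Any $2Lk+1$ of these vectors span $\R^{2Lk}$, because a nonzero trigonometric polynomial of degree $Lk$ has at most $2Lk$ zeros. Give owner $i\in\{1,2\}$ the records $(H_i^\top p_j,\beta_i^\top p_j)$, and give all other owners zero records. These records lie in the allowed domain. If $\|Rb\|\leq1$, they satisfy Assumptions~\ref{as:fit}--\ref{as:red}.

The squared norms of the $2L$ block residuals sum to $2Nf(\theta)$. Substituting the equations into one another gives
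\[
\big\|(I-\rho W)u_1-b/\sqrt{2L}\big\|^2\leq2L\cdot2Nf(\theta).
\]
Let $\mathsf S(b)=\sqrt{2L}\,\hat u_1$, where $\hat u_1$ comes from a fresh run of the protocol. If $\|b\|>2$, let $\mathsf S(b)=0$ without a run. Note that $\|Rb\|\leq1$ implies $\|b\|\leq2$. By~\eqref{eq:alpha} and Markov's inequality, whenever $\|Rb\|\leq1$, with probability at least $0.99$,
\begin{equation}\label{eq:solver}
\|(I-\rho W)\mathsf S(b)-b\|\leq10^{-3}/h,\qquad\text{and hence}\qquad\|\mathsf S(b)-Rb\|\leq10^{-3}.
\end{equation}

\subsection{Collecting Nearly Fixed Vectors}
Let $U,V$ be independent and Haar distributed, so that $W$ is Haar distributed. Fix a net of the unit ball of $\C^k$ with mesh $\zeta=250^{-L}d^{-4}$ and at most $(3/\zeta)^{2k}$ points. The learner repeats the following trial until $L$ trials have been accepted or $4L$ have been made.
\begin{enumerate}
\item Draw a complex Gaussian $g$ with covariance $I/k$. Compute $x'=\mathsf S(g/(10\sqrt h))$ and $x=\mathsf S(x'/(2h))$. Reject if $\|x\|>1$.
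\item Starting from $x$, have the owners apply $U_1,V_1,\dots,U_L,V_L$ in turn, each time rounding to the net and announcing the result. Let $y$ be the last result and put $b=x-\rho y$. Then
\begin{equation}\label{eq:round}
\|b-(I-\rho W)x\|\leq2L\zeta .
\end{equation}
\item Accept $(x,b)$ if $\|b\|\leq1/h$ and $x$ is at distance at least $1/250$ from the span of the previously accepted vectors $x$.
\end{enumerate}

\textit{The experiment accepts $L$ trials except with probability $3e^{-L}$.} Call $W$ good if it has at least $k/(2\pi h)$ eigenvalues with arguments in $[-1/h,1/h]$ and $\tr R^*R\leq2kh$. For a nonnegative function $\chi$ on the circle, Heine's identity writes the expected product of $\chi$ over the eigenvalues as a Toeplitz determinant. By Hadamard's inequality, this is at most the $k$th power of the mean of $\chi$. The Chernoff bounds for independent uniform angles therefore apply. The count has mean $k/(\pi h)$. The quantity $h^{-2}\tr R^*R$ is a sum of terms in $[0,1]$ with total mean at most $k/h$. So $W$ is good except with probability $e^{-k/(8\pi h)}+e^{-k/(3h)}\leq2e^{-L}$.

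Fix $U,V$ with $W$ good, and fix the earlier trials. Since $\E\|Rg/(10\sqrt h)\|^2\leq0.02$, the first call meets the condition for~\eqref{eq:solver} with probability at least $0.98$. If it also satisfies~\eqref{eq:solver}, then $\|x'\|\leq1.001$ and the second call meets that condition. With probability at least $0.96$, therefore,
\[
\|(I-\rho W)x\|\leq0.51/h,\qquad\|x-w\|\leq0.0015,\qquad\text{where }w=R^2g/(20h^{3/2}).
\]
In this case $\|x\|\leq1$ and $\|b\|\leq1/h$.

On the spectral subspace of the arc $[-1/h,1/h]$, the eigenvalues of $R$ have modulus at least $h/\sqrt2$. The part of that subspace orthogonal to the accepted vectors has dimension at least $k/(2\pi h)-L\geq k/(8h)$. The projection of $w$ onto this part is Gaussian with covariance at least $h/(1600k)$ times the identity. By Chebyshev's inequality, its norm is at least $1/160$ with probability at least $0.99$. Since $1/160-0.0015>1/250$, each trial is accepted with conditional probability at least $0.9$. By Hoeffding's inequality, fewer than $L$ of $4L$ trials are accepted with probability at most $e^{-L}$.

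\textit{The transcript leaves bounded densities.} Let $\tau$ be the transcript of the whole experiment and $\mathbb P_{U,V}$ its law. Replace owner~1 by a dummy who uses zero records in each run and announces uniformly random net points. The resulting law $\mathbb Q_V$ does not depend on $U$. Compare the two laws stage by stage, using privacy for $m$ replaced records in each run. This gives
\begin{equation}\label{eq:leak}
\mathbb P_{U,V}\leq e^{\lambda_1}\mathbb Q_V,\qquad\text{where}\quad\lambda_i=4L\big(2m\epsilon_i+2kL\ln(3/\zeta)\big)\leq CLm\epsilon_i .
\end{equation}
The last step uses $m\epsilon_i\geq d\ln d$. For a protocol limited in bits, the dummy sends uniformly random bits instead.

Let $\mathbb P$ and $\mathbb Q$ be these laws averaged over the inputs. By Bayes' rule, the density of $U$ given $\tau$ is at most $M_1(\tau)=e^{\lambda_1}\,d\mathbb Q/d\mathbb P$, where we take the absolutely continuous part of $\mathbb Q$. Thus $\E M_1\leq e^{\lambda_1}$. In the same way, the density of $V$ given $\tau$ is at most some $M_2(\tau)$ with $\E M_2\leq e^{\lambda_2}$. Each message depends only on the past and on its sender's input and coins, so $U$ and $V$ are independent given $\tau$. Lemma~\ref{le:chain} and Jensen's inequality yield
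\begin{equation}\label{eq:post}
\E\big\|\E[\Lambda^rW\mid\tau]\big\|\leq e^{\lambda_1/(\delta k)-Lr}+e^{\lambda_2/2-\delta k^2/72},\qquad1\leq r\leq\delta k .
\end{equation}

\subsection{The Contradiction}
If $L$ trials are accepted, let $X$ and $B$ have the accepted vectors $x_j$ and $b_j$ as columns. Let $Y$, with columns $y_j$, be the Gram--Schmidt orthonormalization of $X$. Then $\Delta=\det(Y^*X)\geq250^{-L}$. Define
\[
P(z)=\Delta^{-1}\det(I-zW)\det\big(Y^*(I-zW)^{-1}B\big).
\]
If fewer trials are accepted, let $P=0$. We show that $\E P(\rho)$ tends both to one and to zero as $d\to\infty$.

By orthonormality of the characters $\tr\Lambda^rW$, we have $\E\det(I-zW)=1$ and $\E|\det(I-zW)|^2\leq k+1\leq d$ for $|z|\leq1$. By~\eqref{eq:round}, the columns of $RB-X$ have norm at most $2Lh\zeta$. Multilinearity and Hadamard's inequality give
\[
|\Delta^{-1}\det(Y^*RB)-1|\leq250^L\big((1+2Lh\zeta)^L-1\big)\leq1/d .
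\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:one}
|\E P(\rho)-1|\leq\sqrt d\,\big(1/d+\sqrt{3e^{-L}}\big)\longrightarrow0 .
\end{equation}

We next bound the coefficients of $P$ in two ways. For any matrix $A$, $\Lambda(A+tby^*)=\Lambda A+t\,\wg(b)(\Lambda A)\wg(y)^*$. Taking the coefficient of $t_1\cdots t_L$ in $\det(I-zW+\sum_jt_jb_jy_j^*)$ therefore gives
\[
P(z)=\tr\big(O\,\Lambda(-zW)\big),\qquad O=\Delta^{-1}\wg(y_1)^*\cdots\wg(y_L)^*\wg(b_L)\cdots\wg(b_1).
\]
The operator $O$ preserves degree, is determined by $\tau$, and has norm at most $(250/h)^L\leq1$. So $P(z)=\sum_{r=0}^kP_rz^r$, with
\begin{equation}\label{eq:coefA}
|\E P_r|\leq k^r\,\E\big\|\E[\Lambda^rW\mid\tau]\big\| .
\end{equation}
On the circle $|z|=s<1$, each column of $(I-zW)^{-1}B$ has norm at most $1/(h(1-s))$. Hadamard's inequality and Cauchy's formula give
\begin{equation}\label{eq:coefB}
\E|P_r|\leq\sqrt d\;s^{-r}\Big(\frac{250}{h(1-s)}\Big)^L .
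\end{equation}
Put $r_0=10^{-4}Lh$ and consider three ranges.
\begin{itemize}
\item If $r\leq r_0$, take $s=1-10^4/h\geq1/2$ in~\eqref{eq:coefB}. Then $s^{-r}\leq e^{2L}$, so $\E|P_r|\leq\sqrt d\,(e^2/40)^L\leq\sqrt d\,e^{-L}\leq d^{-3}$.
\item If $r>\delta k$, take $s=1-1/(2h)$. Then $\rho/s\leq s$, so $\rho^r\E|P_r|\leq\sqrt d\,500^Le^{-\delta k/(2h)}\leq d^{-3}$, because $Lh/k\to0$.
\item If $r_0<r\leq\delta k$, use~\eqref{eq:post} and~\eqref{eq:coefA}. Since $d\leq8Lk$, we have $\lambda_1/(\delta k)\leq CL^2h/(C_0\delta)\leq Lr_0/5$ for large $C_0$. Also $\lambda_2\leq\delta k^2/72$ for small $c$ in~\eqref{eq:range}. As $k^r\leq e^{Lr/5}$, we obtain $|\E P_r|\leq e^{-3Lr/5}+k^ke^{-\delta k^2/144}\leq2d^{-3}$.
\end{itemize}
There are at most $d$ coefficients, so $|\E P(\rho)|\leq2d^{-2}$. This contradicts~\eqref{eq:one} and completes the proof.

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}
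Choose the constants so that $K\geq1$ and $2NK\leq n\epsilon_1$. Let $\varphi_i(\theta)=\frac12\dist(\theta,E_i)^2+\frac\mu2\|\theta\|^2$, which is $\mu$-strongly convex and $2$-smooth. Let $\theta_\mu$ minimize $\sum_i\varphi_i$, and put $g_i^*=\nabla\varphi_i(\theta_\mu)$. Comparison with $\theta^\circ$ gives $\|\theta_\mu\|\leq1$ and $\frac1N\sum_i\dist(\theta_\mu,E_i)^2\leq\mu$. Also $\sum_ig_i^*=0$ and $\|g_i^*\|\leq3$. Define
\[
\mathcal V=(1+K\mu)\|\theta-\theta_\mu\|^2+(K^2+K/2)\sum_i\|g_i-g_i^*\|^2 .
\]
Initially $\mathcal V\leq16NK^2$. We first ignore the stopping rule in line~4.

If the response were exact, line~7 would give $z=\theta^++Kg_i^+$ with $g_i^+=\nabla\varphi_i(\theta^+)$. This is a Point-SAGA step, and we recall its analysis~\cite{defazio}. Strong convexity and cocoercivity imply
\[
(1+K\mu)\|\theta^+-\theta_\mu\|^2+(K^2+K/2)\|g_i^+-g_i^*\|^2\leq\|z-\theta_\mu-Kg_i^*\|^2 .
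\]
The average of the right side over $i$ is at most $\|\theta-\theta_\mu\|^2+\frac{K^2}N\sum_j\|g_j-g_j^*\|^2$. Adding the unchanged terms gives $\E\mathcal V^+\leq(1-1/(3NK))\mathcal V$.

We now account for the errors in the responses. The choice of $K$ ensures that $(3/\zeta)^de^{-m\epsilon_1/(4T_0)}\leq\zeta^2$. By Theorem~\ref{th:priv}, the response has conditional mean square error at most $5\zeta^2$. An error $e$ in the response changes $\sqrt{\mathcal V^+}$ by at most $2(1+\|z\|)\|e\|$, and $\|z\|\leq4K+3\sqrt{\mathcal V}$. By Minkowski's inequality, $s_t=(\E\mathcal V_t)^{1/2}$ satisfies
\[
s_{t+1}\leq\Big(1-\frac1{6NK}\Big)s_t+C\zeta(K+s_t)\leq\Big(1-\frac1{12NK}\Big)s_t+C\zeta K .
\]
Thus $s_T\leq C/(NK)$. Projection onto the unit ball does not increase the distance to $\theta_\mu$, so~\eqref{eq:dist} bounds the expected fitness by $2\mu+2s_T^2\leq C\mu$.

Finally, the stopping rule is triggered with probability at most $Ne^{-T/(3N)}\leq\mu$, and $f(0)\leq1$. The cost is therefore at most $C\mu=C/(NK^2)$, as claimed.

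\section{Proof of Theorem~\ref{th:exp}}\label{ap:exp}
Let $t=\min\{m\epsilon_1/d,m\epsilon_2/d^2\}$ and $\zeta=5e^{-t/16}$. If $\zeta\geq1$, the output $0$ suffices. Otherwise, write $\dist(\theta,E_i)=\|P_i\theta-a_i\|$, where $P_i$ projects onto the span of owner $i$'s inputs and $a_i$ is the point of least norm in $E_i$. The pair $(P_i,a_i)$ lies in the ball of radius two for the norm $\|P\|+\|a\|$. This ball has a $\zeta$-net with at most $(5/\zeta)^{2d^2}$ points.

At its first contact, each owner $i\geq2$ releases the nearest net point with budget $\epsilon_2$. Call the response $(\hat P_i,\hat a_i)$ and its error in this norm $e_i$. By Theorem~\ref{th:priv}, the release fails with probability at most $e^{-t/8}\leq\zeta^2$, so $\E e_i^2\leq17\zeta^2$.

After these releases, owner~1 computes the minimizer $\tilde\theta$ of least norm of $\sum_{i\geq2}\|\hat P_i\theta-\hat a_i\|^2$ over the intersection of $E_1$ with the unit ball. Comparison with $\theta^\circ$ gives $\sum_i\dist(\tilde\theta,E_i)^2\leq4\sum_{i\geq2}e_i^2$. Given the transcript, $\tilde\theta$ is a function of $E_1$. Owner~1 releases its rounding to a $\zeta$-net of the unit ball with budget $\epsilon_1$, which fails with probability at most $(3/\zeta)^de^{-m\epsilon_1/4}\leq\zeta^2$. By~\eqref{eq:dist}, the cost is at most $C\zeta^2$.

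A curator applies the same release to the pooled data and the rounded point of least norm in $\bigcap_iE_i$. Among instances satisfying the assumptions, replacing at most $m/2$ records does not change this point. The same calculation then applies with $t=m\epsilon_1/d$.

\end{document}
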